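# When noise infusion is formally private: a per-instance dominance rule for employer-employee tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical agencies protect establishment data by noise infusion: each establishment receives one bounded random multiplier, and all tables are computed from the multiplied data. The method has no worst-case privacy guarantee. We study when it protects a given database, for i.i.d. multipliers whose density has bounded variation. Suppose that, for some $r\ge2$, no $r$ of the other establishments dominate any linear combination of the published cells. Then a change to the target establishment is hidden with an explicit $(\epsilon,\delta)$ bound, whose constants depend on neither the number of cells nor the number of establishments. For uniform multipliers and arbitrary changes to the target's contribution, this dominance rule is also necessary for the bound. With $r=1$, protection can fail completely. If leverage scores are small and the change is at most one standard deviation of the noise, the best attack has asymptotically the same power as against Gaussian noise.

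## 1 Introduction

This paper analyzes the privacy of *noise infusion*, a long-standing method for protecting employer statistics at the U.S. Census Bureau [1, 15]. Each establishment's data are multiplied by a secret factor close to 1, and any number of mutually consistent tables are then tabulated.

Haney, Machanavajjhala, Kutzbach, Graham, Abowd and Vilhuber [17] defined a Blowfish privacy policy for such data and designed algorithms that satisfy it. They measured the error of these algorithms against noise infusion, and left open an empirical comparison of the *protection* that the two approaches give. Their later paper [18] showed that noise infusion violates their requirements when the tables isolate an establishment. Subsequent work has developed replacement mechanisms [22]. We take up the comparison analytically: on which databases and workloads does noise infusion protect, and how well?

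The answer is a version of the dominance rule of classical disclosure control, which flags a cell when a few respondents supply most of its total [10]. Our version uses squared contributions and applies to every linear combination of cells. Our contributions are:

- We prove that the rule for $r\ge2$ establishments implies per-instance $(\epsilon,\delta)$ privacy, with no dependence on the number of cells (Theorem 4.1).
- We prove converses for uniform multipliers. The rule is necessary when arbitrary changes of contribution are allowed, our exponent is optimal, and $r=1$ is insufficient (Theorem 4.2, Corollary 4.3).
- We show that, for small leverage scores and changes of at most one standard deviation, the power of the best attack is asymptotically Gaussian with the exact constant (Theorem 4.4).
- We bound, on every database, the number of establishments whose size can be exposed. We also limit how far an unbiased central mechanism with the same limiting guarantees can improve on noise infusion (Section 5).

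The closest mathematical results are one-dimensional. Bobkov, Chistyakov and Götze [6] proved that a sum of three independent variables with densities of bounded variation has finite Fisher information, while two may not suffice. Bobkov [5] treated higher moments of the score. Our Proposition B.1 extends this phenomenon to linear images in every dimension, with dimension-free constants. Earlier multivariate bounds concern log-concave variables [7], or Gaussian mixtures with a factor that grows with the dimension [14].

In the privacy literature, Wang [21] introduced per-instance privacy and related it to leverage in regression. Noiseless privacy [4] hides one record in the randomness of the others. Dong, Su and Zhang [12] obtained Gaussian privacy limits in most directions for certain high-dimensional output noises. To our knowledge, no earlier result gives a necessary and sufficient, dimension-free condition for bounded input noise.

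**Organization** Section 2 gives definitions and Section 3 describes the difficulties. Section 4 states the guarantees and their converses, and Section 5 draws consequences. Proofs are in the appendices.

## 2 Preliminaries

**Databases and Queries** A database lists establishments and their workers. A workload is any list of $k$ counts or sums, possibly from overlapping tables and several time periods. Its answer is $\sum_j v_j$, where $v_j\in\mathbb R^k$ is the *contribution* of establishment $j$.

Under the policy of [17], neighboring databases $D,D'$ differ at one establishment. For example, one worker is added, or the count of each worker type changes by a factor of at most $1+\alpha$. We call this establishment the *target* and give it index $0$. Its contribution is $v$ in $D$ and $v+u$ in $D'$. The other contributions $v_1,\dots,v_n$ are common to both databases and may be known to the adversary.

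**Definition 2.1 (Per-instance privacy)** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private on the pair $D,D'$ if, for every event $E$,*
$$\Pr[\mathcal M(D')\in E]\le e^\epsilon\Pr[\mathcal M(D)\in E]+\delta,$$
*and the same holds with $D,D'$ exchanged. Its power function $\beta(a)$ is the largest power against $D'$ of a test of $D$ with level $a$. It is $\mu$-Gaussian private [11] on the pair if $\beta(a)\le\Phi(\Phi^{-1}(a)+\mu)$ for all $a$, where $\Phi$ is the standard normal distribution function.*

Blowfish privacy requires $(\epsilon,\delta)$ privacy on every neighboring pair.

**Definition 2.2 (Noise infusion)** *Draw i.i.d. multipliers $\xi_j\in(0,2)$ with mean $1$ and variance $\sigma^2$. Release $Y=\sum_j\xi_jv_j$, summed over all establishments.*

Throughout, we assume that $X_j=(\xi_j-1)/\sigma$ satisfies $|X_j|\le\Lambda$ and has a density of total variation at most $\Lambda$. Two examples are the *uniform* law on $[1-a,1+a]$ and the *ramp* law of [1]. The ramp density is proportional to $a_2-|x-1|$ on $a_1\le|x-1|\le a_2$. We take $0<a<1$ and $0<a_1<a_2<1$.

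For a positive semidefinite matrix $\Sigma$, let $\|y\|_\Sigma=(y^\top\Sigma^+y)^{1/2}$ if $y$ is in its range, and $\infty$ otherwise. Put
$$\Sigma=\sum_{j=1}^nv_jv_j^\top,\qquad h_j=\|v_j\|_\Sigma^2,\qquad \mu=\|u\|_\Sigma/\sigma .$$
The $h_j$ are the *leverage scores*. The number $\mu$ is the change measured in standard deviations of the other establishments' noise. Gaussian noise with covariance $\sigma^2\Sigma$ would hide the shift $u$ with exactly $\mu$-Gaussian privacy.

## 3 Challenges in Analyzing Noise Infusion

- **The multipliers are rough.** Uniform and ramp densities have jumps and infinite Fisher information, and the ramp has disconnected support. Nonlinear attacks can exploit these edges.
- **Cells share noise.** Every table reuses the same multipliers, so composition theorems do not apply.
- **The release need not be nearly Gaussian.** Take $k$ disjoint cells, each with a fixed number of equal contributors. The total variation distance to the matching Gaussian tends to 1 as $k$ grows.
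- **Some cells are unlucky.** In that example, for large $k$, some cell has all its multipliers near an edge. An argument that needs every direction to be well smoothed must therefore depend on $k$.

## 4 Privacy of Noise Infusion

### 4.1 The Dominance Rule

**Definition 4.1** *Vectors $v_1,\dots,v_n$ pass the $(r,\gamma)$-dominance rule if, for every $z\in\mathbb R^k$ and every set $S$ of at most $r$ indices,*
$$\sum_{j\in S}\langle z,v_j\rangle^2\le(1-\gamma)\sum_{j=1}^n\langle z,v_j\rangle^2 .$$

Equivalently, each principal submatrix of $(v_i^\top\Sigma^+v_j)_{ij}$ of order at most $r$ has norm at most $1-\gamma$. This can be checked in polynomial time for fixed $r$. It holds whenever $r\max_jh_j\le1-\gamma$.

Business data are skewed, so we let the analysis discount dominant establishments. For weights $\theta\in[0,1]^n$, put $\Sigma_\theta=\sum_j\theta_j^2v_jv_j^\top$ and $\mu_\theta=\|u\|_{\Sigma_\theta}/\sigma$. The weights may depend on the data and do not alter the mechanism.

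**Theorem 4.1 (Sufficiency)** *For $\eta,\gamma\in(0,1)$ there is $C=C(\eta,\gamma,\Lambda)$ with the following property. Suppose $\theta_1v_1,\dots,\theta_nv_n$ pass the $(r,\gamma)$-dominance rule and $2\le p\le(1-\eta)(r+1)$. Then, for all $v,u$ and all $0<\epsilon\le p$, noise infusion is $(\epsilon,\delta)$-private on $D,D'$ with*
$$\delta=\left(\frac{C\sqrt p\,\mu_\theta}{\epsilon}\right)^p .$$
*The total variation distance between the two outputs is at most $C\mu_\theta$.*

For $r=2$ this gives $\delta=O((\mu_\theta/\epsilon)^p)$ for every $p\in[2,3)$. For $r\ge2\ln(1/\delta)\ge4$ it gives the Gaussian mechanism's rate $\epsilon=O(\mu_\theta\sqrt{\ln(1/\delta)})$, provided this $\epsilon$ is at most $\ln(1/\delta)$.

The proof absorbs $u$ by moving the other multipliers, while sparing those near an edge of their density. The cost is a quadratic form in the inverse of a random matrix. We bound this form without bounding the smallest eigenvalue, which is how the dependence on $k$ is avoided.

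**Theorem 4.2 (Converses)** *Let the multipliers be uniform and fix $\alpha>0$.*

*(a) Suppose $v_1,\dots,v_n$ fail the $(r,\gamma)$-dominance rule. For each $\mu\in(0,1]$ there is $u\in\mathbb R^k$ with $\|u\|_\Sigma=\sigma\mu$ such that, with $v=0$, $(\epsilon,\delta)$ privacy requires*
$$\delta\ge\tfrac14\left(\frac{\mu}{7r}\right)^r-\frac{4e^\epsilon\gamma}{\mu^2}.$$

*(b) One cell with $r+1$ equal other contributors passes the $(r,\frac1{r+1})$ rule. If the target grows by the factor $1+\alpha$ and $\mu\le1$, then every $\epsilon$ requires $\delta\ge c\mu^{r+1}$, where $c=c(r,\alpha,\sigma)>0$.*

*(c) There is a sequence of workloads and neighboring pairs that pass the $(1,\frac12)$ rule and have $\mu\to0$, for which the total variation distance between the outputs tends to 1. This also holds for ramp multipliers with $a_2<3a_1$.*

**Corollary 4.3 (Characterization)** *Fix uniform multipliers, an integer $r\ge2$ and $p\in(r,r+1)$. For any class of families $(v_1,\dots,v_n)$, of any sizes and dimensions, the following are equivalent.*

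1. *For some $\gamma>0$, every family in the class passes the $(r,\gamma)$-dominance rule.*
2. *For some $C$, noise infusion is $(1,(C\mu)^p)$-private for every family in the class and all $v,u\in\mathbb R^k$.*

Part (a) and the corollary allow arbitrary real changes $u$. Parts (b) and (c) use actual neighbors under the policy of [17].

### 4.2 The Gaussian Limit

For $0<\mu<\infty$, let $w_j=u^\top\Sigma^+v_j/\|u\|_\Sigma$, so that $\sum_jw_j^2=1$. Then $\bar h=\sum_jw_j^2h_j$ is an average leverage of the establishments that hide $u$.

**Theorem 4.4** *Suppose $v_1,\dots,v_n$ pass the $(2,\gamma)$-dominance rule and $0<\mu\le1$. Let $h=\max\{\bar h,\|v\|_\Sigma^2,\|v+u\|_\Sigma^2\}$. The power function of noise infusion satisfies*
$$\sup_{0<a<1}\left|\beta(a)-\Phi(\Phi^{-1}(a)+\mu)\right|\le C(\gamma,\Lambda)\,\mu\,h^{1/11}.$$
*Thresholding the linear statistic $u^\top\Sigma^+Y$ attains the Gaussian power to within the same error.*

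As $h\to0$, nonlinear attacks therefore gain only $o(\mu)$ in power over least squares, however many tables are published. This includes attacks that exploit the gap in the ramp law.

### 4.3 Privacy Semantics

**Workers:** Take $u$ to be the contribution of one worker.

**Workplaces:** Take $u=\alpha v$ for the size of the target. For its composition, take the change in cell counts caused by rescaling each worker type. A single multiplier preserves the target's own composition, so this protection comes from the other establishments.

**Scope:** The guarantees survive rounding and other post-processing of $Y$. They do not cover further steps that consult the confidential data, such as small-cell replacement. They give nothing when $u$ lies outside the range of $\Sigma_\theta$, as happens when a cell containing only the target changes.

## 5 Consequences for Data Releases

In this section the establishments are indexed $1,\dots,n$, and each is the target in turn.

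### 5.1 A Guarantee on Every Database

**Theorem 5.1** *Let $\epsilon,\alpha\in(0,1]$ and $0<\delta\le e^{-2}$. On any database and any workload of $k$ queries, all but at most*
$$C(\Lambda)\,k\ln(1/\delta)\left(1+\frac{\alpha^2}{\sigma^2\epsilon^2}\right)$$
*establishments have the following protection: noise infusion is $(\epsilon,\delta)$-private against rescaling that establishment's contribution by any factor in $[1-\alpha,1+\alpha]$.*

The number of exceptions depends on neither $n$ nor the skewness of the data.

### 5.2 Comparison with Central Mechanisms

Haney et al. [17] suggested that noise infusion may lose accuracy because it perturbs each record locally. The next result limits that loss when leverage is small and protection is matched establishment by establishment.

Suppose $\Sigma_*=\sum_iv_iv_i^\top$ is invertible and $\ell_i=v_i^\top\Sigma_*^{-1}v_i\le h\le1/5$ for all $i$. Let $D_i$ be the database with $v_i$ rescaled by $1+\alpha$, where $0<\alpha\le1$. The pair $D,D_i$ has parameter $\mu_i=(\alpha/\sigma)\sqrt{\ell_i/(1-\ell_i)}$. Assume $\mu_*=\max_i\mu_i\le1$.

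Noise infusion has covariance $\sigma^2\Sigma_*$. By Theorem 4.4, its power on $D,D_i$ is within $O(\mu_ih^{1/11})$ of the $\mu_i$-Gaussian curve.

**Theorem 5.2** *In this setting, let $\mathcal M$ be unbiased at $D$ and at each $D_i$, and exactly $\mu_i$-Gaussian private on each pair $D,D_i$. If $V$ is its covariance at $D$, then*
$$\frac1k\operatorname{tr}\left((\sigma^2\Sigma_*)^{-1}V\right)\ge(1-h)e^{-\mu_*^2}.$$

So as $h,\mu_*\to0$, no such mechanism improves by a fixed factor on the variance of noise infusion for all linear combinations of cells.

## 6 Conclusions

Noise infusion has a provable per-instance guarantee whenever no two other establishments dominate a linear combination of the published cells. Excluding dominance by a single establishment is not enough. At small leverage, the protection approaches that of Gaussian noise with the same covariance.

The constants and the exponent $1/11$ are not optimized, and we have not measured how often production tables pass the rule. A matching lower bound for each individual change $u$ remains open.

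## A Two Matrix Lemmas

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For a symmetric matrix $G$, $\mathbf 1\{G>t\}$ denotes a spectral projection.

Fix a smooth even function $\psi\ge0$, supported in $[-1,1]$, with $\int\psi^2=1$. Put $\zeta=\psi^2$ and $\Theta=2+2\|\zeta'\|_1$. For $q\in(0,1)$ define
$$K=(\Theta/q)^2,\qquad s_m=\frac q{2\Lambda}K^{-m/2}\quad(m\ge0).$$
*Levels* are i.i.d. integers $L_j\ge0$ with $\Pr[L_j\ge m]=q^m$.

The first lemma adapts the polynomial method of [8], with the sampling probability as the variable. We use V. A. Markov's inequality [20], rescaled to $[0,1]$: a polynomial $P$ of degree at most $d$ satisfies
$$\frac1{R!}\max_{[0,1]}|P^{(R)}|\le\frac{(2d)^{2R}}{(2R)!}\max_{[0,1]}|P|.\tag{1}$$

**Lemma A.1** *Let $\Gamma=\sum_{j=1}^na_ja_j^\top\preceq I$, and suppose $\sum_{j\in S}a_ja_j^\top\preceq(1-\gamma)I$ whenever $|S|\le r$. Keep each term independently with probability $q$, and let $G$ be the sum of the kept terms. For an absolute constant $C_0$,*
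$$\mathbb E\,\mathbf 1\{G>1-\gamma/25\}\preceq(C_0q/\gamma)^{r+1}\,\Gamma .$$

*Proof:* Put $R=r+1$, $N=2R+2$, $b=\sqrt\gamma/3$ and $m_0=N/(2b)\ge1$. Convolve the indicator of $[-2b,2b]$ with $N$ copies of the uniform density on $[-b/N,b/N]$. Let $\chi$ be the $\pi$-periodic extension of the result. Then $\chi\ge0$, $\chi=1$ on $[0,b]$, $\chi=0$ on $[3b,\pi/2]$, and
$$\chi(t)=\sum_{m\ge0}c_m\cos2mt,\qquad|c_m|\le3b\min\{1,m_0/m\}^N .$$
Splitting the sum at $m_0$ gives
$$\sum_m|c_m|(m+1)^{2R}\le3b\,(2m_0)^{2R}\cdot4m_0=6N(N/b)^{2R}.\tag{2}$$

With $T_m$ the Chebyshev polynomials, let $F(x)=x\sum_mc_mT_m(2x-1)$. Then $F(\cos^2t)=\chi(t)\cos^2t$. Since $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$, the function $F$ is nonnegative on $[0,1]$, zero on $[0,1-\gamma]$, and at least $1/2$ on $[1-\gamma/25,1]$.

Fix $z$. The function $P_m(q)=\mathbb E\,z^\top G\,T_m(2G-I)z$ is a polynomial of degree at most $\min\{m+1,n\}$. On $[0,1]$ it is bounded in absolute value by $z^\top\Gamma z$, because $0\preceq G\preceq\Gamma\preceq I$. The series
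$$P(q)=\mathbb E\,z^\top F(G)z=\sum_mc_mP_m(q)$$
converges in a finite-dimensional space of polynomials, so it may be differentiated termwise.

Now $F(G)=0$ unless at least $R$ terms are kept. Hence $P$ vanishes to order $R$ at $0$. Taylor's theorem, (1) and (2) give
$$P(q)\le q^R\,\frac{6N(2N/b)^{2R}}{(2R)!}\,z^\top\Gamma z\le24R\left(\frac{144e^2q}{\gamma}\right)^Rz^\top\Gamma z,$$
using $N\le4R$ and $(2R)!\ge(2R/e)^{2R}$. Finally, $\mathbf 1\{G>1-\gamma/25\}\preceq2F(G)$. □

**Lemma A.2** *There is $q_*=q_*(\eta,\gamma)\in(0,1)$ such that the following holds for $q\le q_*$. Let $v_1,\dots,v_n$ pass the $(r,\gamma)$ rule, with $\sum_jv_jv_j^\top=I$ and $2\le p\le(1-\eta)(r+1)$. Put $M=\sum_jK^{-L_j}v_jv_j^\top$.*

*(i) For fixed $y$, $\ \|y^\top M^{-1}y\|_{p/2}\le(53/\gamma)|y|^2$.*

*(ii) If $y$ is a function of the set $\{j:L_j=0\}$, then $\mathbb E\,y^\top M^{-1}y\le(53/\gamma)K\,\mathbb E|y|^2$.*

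*Proof:* Put $\nu=p/2$ and $\lambda=25/\gamma$. Choose $q_*$ so that $K\ge4\lambda^2$ and $C_0\Theta q^\eta/\gamma\le1/4$ for $q\le q_*$. Then
$$K^\nu(C_0q/\gamma)^{r+1}\le(C_0\Theta q^\eta/\gamma)^{r+1}\le4^{-\nu}.\tag{3}$$

We reveal the levels in stages. Let $\mathcal F_m$ be generated by all the $\min\{L_j,m\}$, and define
$$M_m=\sum_jK^{-\min\{L_j,m\}}v_jv_j^\top,\qquad F_m=y^\top M_m^{-1}y,\qquad e_m=K^{-m}\sum_{L_j\ge m}(v_j^\top M_m^{-1}y)^2 .$$
Then $e_m\le F_m$. Almost surely $M_m=M$ for all large $m$.

Condition on $\mathcal F_m$. For $L_j\ge m$, put $a_j=K^{-m/2}M_m^{-1/2}v_j$. These vectors satisfy $\Gamma=\sum a_ja_j^\top\preceq I$. They also inherit the dominance hypothesis: since $M_m\succeq K^{-m}I$, for $|S|\le r$ we have
$$\sum_{j\in S}a_ja_j^\top\preceq(1-\gamma)K^{-m}M_m^{-1}\preceq(1-\gamma)I .$$
Thus Lemma A.1 applies to $G=\sum_{L_j\ge m+1}a_ja_j^\top$.

Let $z=M_m^{-1/2}y$ and $g(x)=(1-(1-1/K)x)^{-1}$. Then $M_{m+1}^{-1}=M_m^{-1/2}g(G)M_m^{-1/2}$, so
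$$e_m=z^\top\Gamma z,\qquad e_{m+1}=K^{-1}z^\top Gg(G)^2z,\qquad0\le F_{m+1}-F_m\le z^\top Gg(G)z .$$
We have $g\le\lambda$ on $[0,1-1/\lambda]$ and $g\le K$ on $[0,1]$. For $c\in\{1,2\}$, Jensen's inequality over the spectrum of $G$ gives
$$(z^\top Gg(G)^cz)^\nu\le(z^\top Gz)^{\nu-1}z^\top Gg(G)^{c\nu}z\le e_m^{\nu-1}\left(\lambda^{c\nu}e_m+K^{c\nu}z^\top\mathbf 1\{G>1-1/\lambda\}z\right).$$
By Lemma A.1 and (3),
$$\mathbb E[e_{m+1}^\nu\mid\mathcal F_m]\le2\cdot4^{-\nu}e_m^\nu\le(e_m/2)^\nu,\qquad\mathbb E[(F_{m+1}-F_m)^\nu\mid\mathcal F_m]\le(\lambda+1)^\nu e_m^\nu .$$
Summing the increments in $L^\nu$ gives $\|y^\top M^{-1}y\|_\nu\le(2\lambda+3)F_0$. Since $F_0=|y|^2$, this proves (i).

For (ii), take $\nu=1$ and start from stage 1. At that stage $y$ is known and $F_1\le K|y|^2$. □

## B Proof of Theorem 4.1

Let $f\ge0$ be integrable with total variation $V(f)$. We use its lower semicontinuous version $\min\{f(x-),f(x+)\}$, and put $f^{[s]}(x)=\min_{|y-x|\le s}f(y)$. The difference $f(x)-f^{[s]}(x)$ is at most the variation of $f$ on $[x-s,x+s]$. Therefore
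$$\int(f-f^{[s]})\le2sV(f).\tag{4}$$

Let $N=\sum_{j=1}^nX_jv_j$. The *score* in direction $u$ is the integrable function $\rho_u$ of $N$, unique if it exists, such that $\mathbb E\,\partial_u\varphi(N)=\mathbb E[\varphi(N)\rho_u]$ for all $\varphi\in C^1$.

**Proposition B.1** *Under the hypotheses of Theorem 4.1, the score exists for every $u$ in the range of $\Sigma_\theta$, and $\|\rho_u\|_p\le C(\eta,\gamma)\Lambda\sqrt p\,\|u\|_{\Sigma_\theta}$.*

The proof uses three known devices: mixtures of uniform laws [6], vector fields that bound a score [2], and weights that vanish at singularities [3].

*Proof:* Put $\tilde v_j=\theta_jv_j$. We take all inverses on the range of $\Sigma_\theta$, in coordinates where $\Sigma_\theta=I$.

*Step 1: reduction to uniform variables.* Let $f$ be the density of $X_j$. Draw $H_j$ uniformly from $(0,f(X_j))$, and let $I_j$ be the component of the open set $\{f>H_j\}$ that contains $X_j$. Given these intervals, the $X_j$ are independent and uniform on them.

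Let $d_j$ be the distance from $X_j$ to the boundary of $I_j$, and let $\varsigma_j=\partial d_j/\partial X_j\in\{\pm1\}$. Given the intervals and the distances, the $\varsigma_j$ are independent fair signs.

*Step 2: the cost of absorbing $u$.* If $H_j<f^{[s]}(X_j)$, then $d_j>s$. Taking $q=q_*$, we obtain from (4) that
$$\Pr[d_j\le s_m]\le2\Lambda s_m\le q^{m+1}=\Pr[L_j>m].$$
So we may couple the distances with independent levels in such a way that $d_j\ge s_{L_j}$. Put $W=\sum_jd_j^2\tilde v_j\tilde v_j^\top$ and $F=u^\top W^{-1}u$. Then $W\succeq s_0^2M$, with $M$ formed from the $\tilde v_j$. Lemma A.2(i) gives
$$\|F\|_{p/2}\le C(\eta,\gamma)\Lambda^2|u|^2.\tag{5}$$

*Step 3: integration by parts.* Let $g_j=\tilde v_j^\top W^{-1}u$ and $b_j=\theta_jd_j^2g_j$. Then $\sum_jb_jv_j=u$ and $\sum_jd_j^2g_j^2=F$.

By the dominance rule, $W$ remains invertible without its $j$th term. The Sherman–Morrison formula therefore gives $g_j=g_j^-/(1+d_j^2t_j)$, where $g_j^-$ and $t_j\ge0$ do not depend on $X_j$. So $b_j$ is Lipschitz in $X_j\in I_j$ and vanishes at both endpoints. Its derivative is
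$$\frac{\partial b_j}{\partial X_j}=\varsigma_jc_j,\qquad c_j=\frac{2\theta_jd_jg_j}{1+d_j^2t_j}.$$
The $c_j$ depend only on the distances, and $\sum_jc_j^2\le4F$. Also $|b_j|\le\Lambda\sqrt F$, so all terms below are integrable. Integrating by parts in each coordinate,
$$\mathbb E\,\partial_u\varphi(N)=\sum_j\mathbb E\Big[b_j\frac{\partial\varphi(N)}{\partial X_j}\Big]=-\mathbb E\Big[\varphi(N)\sum_j\varsigma_jc_j\Big].$$
Thus $\rho_u=-\mathbb E[\sum_j\varsigma_jc_j\mid N]$. Khintchine's inequality, applied given the distances, yields $\|\rho_u\|_p\le2\sqrt p\,\|F\|_{p/2}^{1/2}$. Now apply (5). □

*Proof of Theorem 4.1:* Assume $\mu_\theta<\infty$. After a fixed affine map, the two outputs are $Y_0$ and $Y_1$, where
$$Y_t=N+\xi_0(v+tu)/\sigma .$$
Let $P(t)=\mathbb E\varphi(Y_t)$. For smooth $\varphi$, conditioning on $\xi_0$ gives
$$P(t)-P(0)=\int_0^t\mathbb E[\varphi(Y_{t'})\,\xi_0\,\rho_{u/\sigma}]\,dt'.\tag{6}$$
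Both sides integrate $\varphi$ against finite signed measures, so (6) holds for all bounded Borel $\varphi$.

Let $\varphi$ be an indicator and put $B=2\|\rho_{u/\sigma}\|_p$. Hölder's inequality gives $|P'|\le BP^{1-1/p}$ almost everywhere. Integrating the derivative of $(P+\kappa)^{1/p}$ and letting $\kappa\downarrow0$, we get
$$|P(1)^{1/p}-P(0)^{1/p}|\le B/p .$$
If $B\le\epsilon P(0)^{1/p}$, then $P(1)\le(1+\epsilon/p)^pP(0)\le e^\epsilon P(0)$. Otherwise $P(1)\le(B/\epsilon+B/p)^p\le(2B/\epsilon)^p$. The same holds with the endpoints exchanged.

Proposition B.1 gives $2B\le C\sqrt p\,\mu_\theta$, as required. The total variation bound follows from (6) and the proposition with $p=2$. □

## C Proofs of Theorem 4.2 and Corollary 4.3

*Proof of (a):* There are $z$ and $S$, with $|S|\le r$, such that the numbers $c_j=\langle z,v_j\rangle$ satisfy $\sum_jc_j^2=1$ and $\sum_{j\notin S}c_j^2<\gamma$. Take $u=\sigma\mu\Sigma z$, so that $\|u\|_\Sigma=\langle z,u\rangle=\sigma\mu$.

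The statistic $T=(\langle z,Y\rangle-\sum_jc_j)/\sigma$ equals $\sum_jc_jX_j$ under $D$ and $\sum_jc_jX_j+\xi_0\mu$ under $D'$. Here the $X_j$ are uniform on $[-\sqrt3,\sqrt3]$. Consider the event
$$T>\sqrt3\sum_{j\in S}|c_j|+\mu/2 .$$
Under $D$, Chebyshev's inequality bounds its probability by $4\gamma/\mu^2$.

Under $D'$, it occurs if $\xi_0\ge1$, $\sum_{j\notin S}c_jX_j\ge0$, and each $X_j$ with $j\in S$ is strictly within $\mu/(2r)$ of the endpoint maximizing $c_jX_j$. These events are independent, with joint probability at least $\frac14(\mu/7r)^r$. □

*Proof of (b):* Let the others have size $m$ and the target size $x$. Then $\mu=\alpha x/(\sigma m\sqrt{r+1})$. Under $D$ the output is at most $(1+a)((r+1)m+x)$. Under $D'$ it exceeds this value if
$$\xi_0\ge(1+a)\frac{1+\alpha/2}{1+\alpha}\qquad\text{and}\qquad\xi_j>1+a-\frac{\alpha x}{2(r+1)m}\quad(1\le j\le r+1).$$
The first event has a fixed positive probability. Each of the others has probability $\mu/(4\sqrt{3(r+1)})$. □

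*Proof of (c):* Use $2k$ cells, one per worker type. Each cell has two establishments with $m=\lceil k^{1/2}(\ln k)^{1/4}\rceil$ workers, all of that type. In $D$ the target has $x=\lceil1/\alpha\rceil$ workers of each type. In $D'$ it has $x+1$ workers of each of the first $k$ types.

These databases are neighbors, the $(1,\frac12)$ rule holds, and $\mu^2=k/(2m^2\sigma^2)\to0$.

For two independent multipliers $\xi,\xi'$, there are $y_*$ and $y_0>0$ such that the density of $U=\xi+\xi'-y_*$ vanishes on $(-y_0,0)$ and lies between $cy$ and $Cy$ on $(0,y_0)$. For the uniform law take $y_*=2-2a$. For the ramp take $y_*=2+2a_1$: unless both multipliers exceed 1, their sum is at most $2+a_2-a_1<y_*$.

Put $\tau=k^{-1/4}$ and
$$\varphi(y)=\Big(\frac1{y+\tau}-\frac1{y_0+\tau}\Big)\mathbf 1\{0\le y\le y_0\}.$$
For large $k$ and $0\le t\le\tau$,
$$-\frac d{dt}\mathbb E\varphi(U+t)\ge c\int_0^{y_0/2}\frac{y\,dy}{(y+2\tau)^2}\ge c'\ln k,\qquad\mathbb E\varphi(U+t)^2\le C'\ln k .$$

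Given $\xi_0$, the values $Y_i/m-y_*$ in the different cells are independent. They are distributed as $U+\xi_0x_i/m$, where $x_i$ is the target's count in cell $i$. For large $k$ these shifts lie in $[0,\tau]$.

Average $\varphi(Y_i/m-y_*)$ over the last $k$ cells, and subtract the average over the first $k$. Given $\xi_0$, this statistic has mean $0$ under $D$ and mean at least $c'\xi_0\ln k/m$ under $D'$. Its variance is $O(\ln k/k)$ under both. Since $\xi_0$ is bounded away from zero, the gap is at least a constant times $(\ln k)^{1/4}$ standard deviations. By Chebyshev's inequality, a threshold test has both errors tending to zero. □

*Proof of Corollary 4.3:* Theorem 4.1 with $\eta=1-p/(r+1)$ shows that 1 implies 2. Conversely, given $C$, use $p>r$ to fix $\mu\in(0,1]$ with $(C\mu)^p\le\frac18(\mu/7r)^r$. Then fix $\gamma>0$ with $4e\gamma/\mu^2<\frac18(\mu/7r)^r$. By (a), a family that fails the $(r,\gamma)$ rule would violate 2. □

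## D Proof of Theorem 4.4

In this appendix constants depend only on $\gamma$ and $\Lambda$. We work on the range of $\Sigma$, in coordinates where $\Sigma=I$. We use Lemma A.2 and Proposition B.1 with $r=p=2$ and $\eta=1/3$.

**Lemma D.1** *For every $q\in(0,1)$ we can write $X_j=B_j+s_{L_j}Z_j$, independently over $j$. Here $L_j$ is a level, $|B_j|\le\Lambda$, and $Z_j$ has density $\zeta$ and is independent of $(B_j,L_j)$.*

*Proof:* Let $\zeta_s$ be the density of $sZ_j$, and let $f_0$ be the density of $X_j$. Suppose $f_m\ge0$ has mass $q^m$ and $V(f_m)\le\Theta^m\Lambda$.

By (4), $g=f_m^{[s_m]}$ has mass at least $q^m-q^{m+1}$. Moreover $g*\zeta_{s_m}\le f_m$, and
$$V(g*\zeta_{s_m})\le V(f_m)+\|f_m-g\|_1\|\zeta'\|_1/s_m\le(\Theta-1)V(f_m).$$
Scale $g$ down to a function $g_m$ of mass exactly $q^m-q^{m+1}$, and set $f_{m+1}=f_m-g_m*\zeta_{s_m}$. This continues the induction. Hence $f_0=\sum_mg_m*\zeta_{s_m}$, which is the required mixture. □

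**Proposition D.2** *If $|u|=1$, then $\|\rho_u-\langle u,N\rangle\|_2\le C\bar h^{1/10}$.*

To cross gaps in the support, we let one centre $B_j$ jump, and move the smooth parts $Z$ so that $N$ is unchanged.

*Proof:* Take $q=\bar h^{1/5}$. If $q>q_*$, the claim follows from Proposition B.1, so assume $q\le q_*$.

Apply Lemma D.1 and let $J=\{j:L_j=0\}$. Let $\pi$ be the law of $B_j$ given $L_j=0$, with mean $\bar b$ and variance $\tau^2$. Conditioning on $L_j=0$ changes the law of $X_j$ by at most $q$ in total variation. Hence $\bar b=O(q)$ and $\tau^2=1+O(q)$.

In Steps 1–3 we condition on $\mathcal L$, the information consisting of all levels and all $B_j$ with $j\notin J$.

*Step 1: shifts.* With $M$ as in Lemma A.2, define $a(y)\in\mathbb R^n$ by
$$a(y)_l=s_0^{-1}K^{-L_l/2}v_l^\top M^{-1}y .$$
Shifting $Z$ by $a(y)$ shifts $N$ by $y$, and $\langle a(y),a(y')\rangle=s_0^{-2}y^\top M^{-1}y'$.

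The vector $Z$ has density $\Psi^2$, where $\Psi(z)=\prod_l\psi(z_l)$. Put $U(y)=-2\partial_{a(y)}\Psi(Z)/\Psi(Z)$. This is linear in $y$, and $\mathbb E[U(y)^2\mid\mathcal L]=4\|\psi'\|_2^2|a(y)|^2$. Integration by parts gives $\rho_u=\mathbb E[U(u)\mid N]$.

Let $A$ be the matrix with rows $a_j=a(v_j)$, $j\in J$. Since $M\succeq\sum_{j\in J}v_jv_j^\top$, its operator norm satisfies $\|A\|\le1/s_0$.

*Step 2: jumps.* For $j\in J$ define
$$T_j=\int(B_j-x)\,\frac{\Psi(Z+(B_j-x)a_j)}{\Psi(Z)}\,\pi(dx).$$
Then $\|T_j\|_2\le2\Lambda$. The map
$$(B_j,x,z)\mapsto(x,\,B_j,\,z+(B_j-x)a_j)$$
is an involution. It preserves both $N$ and the measure $\pi\otimes\pi\otimes dz$, and it reverses the sign of $(B_j-x)\Psi(z)\Psi(z+(B_j-x)a_j)$. Therefore $\mathbb E[\varphi(N)T_j\mid\mathcal L]=0$ for all bounded $\varphi$, and so $\mathbb E[T_j\mid N]=0$.

*Step 3: linearization.* Let
$$Q=\sum_{j\in J}w_j\left(T_j-(B_j-\bar b)+\tau^2U(v_j)\right).$$
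We claim that
$$\mathbb E[Q^2\mid\mathcal L]\le Cs_0^{-2}\sum_{j\in J}w_j^2|a_j|^2.\tag{7}$$

Let $\omega$ have i.i.d. coordinates with density $|\hat\psi|^2$, using the unitary Fourier transform. These coordinates are symmetric and have all moments. Put $t_j=\langle a_j,\omega\rangle$. Extend the integral of $(Q\Psi)^2$ from $\{\Psi>0\}$ to all of $\mathbb R^n$ and apply Plancherel's theorem. This gives
$$\mathbb E[Q^2\mid\mathcal L]\le\mathbb E_{B,\omega}\Big|\sum_{j\in J}w_j\,m(B_j,t_j)\Big|^2,$$
where
$$m(b,t)=\int(b-x)(e^{i(b-x)t}-1)\,\pi(dx)-2i\tau^2t .$$

We have $|m(b,t)|\le C|t|$ for $|b|\le\Lambda$. Let $\Delta$ be the difference of two independent samples from $\pi$. By its symmetry,
$$\int m(b,t)\,\pi(db)=ig(t),\qquad g(t)=\mathbb E[\Delta\sin(\Delta t)]-2\tau^2t .$$
The function $g$ is odd, $g'(0)=0$ and $|g''|\le C$. Since the $B_j$ are independent,
$$\mathbb E[Q^2\mid\mathcal L]\le C\sum_{j\in J}w_j^2|a_j|^2+\mathbb E_\omega H^2,\qquad H(\omega)=\sum_{j\in J}w_jg(t_j).$$

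It remains to bound $\mathbb E H^2$. As $H$ is odd, $\mathbb EH=0$. Put $\Gamma_l=\sum_{j\in J}|w_j|A_{jl}^2$, so that $|\partial_l^2H|\le C\Gamma_l$. Let $\omega^{(l)}$ be $\omega$ with coordinate $l$ set to zero. Taylor's theorem and the independence of $\omega_l$ and $\omega^{(l)}$ give
$$\mathbb E\big(H(\omega)-H(\omega^{(l)})\big)^2\le C\,\mathbb E\big(\partial_lH(\omega^{(l)})\big)^2+C\Gamma_l^2\le C'\,\mathbb E\big(\partial_lH(\omega)\big)^2+C'\Gamma_l^2 .$$
By the Efron–Stein inequality [13], $\operatorname{Var}H$ is at most the sum over $l$ of the left sides. Now $|g'(t)|\le C|t|$, so
$$\mathbb E|\nabla H|^2\le\|A\|^2\sum_{j\in J}w_j^2\,\mathbb Eg'(t_j)^2\le C\|A\|^2\sum_{j\in J}w_j^2|a_j|^2 .$$
By Cauchy–Schwarz,
$$\sum_l\Gamma_l^2\le\sum_l\Big(\sum_{j\in J}w_j^2A_{jl}^2\Big)\Big(\sum_{j\in J}A_{jl}^2\Big)\le\|A\|^2\sum_{j\in J}w_j^2|a_j|^2 .$$
This proves (7). By Lemma A.2(i), $\mathbb EQ^2\le Cq^{-4}\bar h$.

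*Step 4: conclusion.* Since $\sum_jw_jv_j=u$, we can write $\sum_{j\in J}w_jv_j=(1-q)u+y$ with $\mathbb E|y|^2=q(1-q)\bar h$. Lemma A.2(ii) gives $\mathbb EU(y)^2\le Cq^{-3}\bar h$. By the definition of $Q$,
$$\tau^2(1-q)U(u)=Q-\sum_{j\in J}w_jT_j-\tau^2U(y)+\sum_{j\in J}w_j(B_j-\bar b).$$
The last sum differs from $\langle u,N\rangle=\sum_jw_jX_j$ by a sum of independent centered terms with total variance $O(q)$. Taking expectations given $N$ removes the $T_j$ and leaves
$$\|\tau^2(1-q)\rho_u-\langle u,N\rangle\|_2\le C\big(\sqrt q+q^{-2}\bar h^{1/2}\big)=2C\bar h^{1/10}.$$
Finally, $\tau^2(1-q)=1+O(q)$ and $\|\rho_u\|_2\le C$. □

*Proof of Theorem 4.4:* By Theorem 4.1, the power of any test of size $a$ is within $C\mu$ of $a$, and so is the Gaussian power. We may therefore assume $h<1$.

Put $\kappa=h^{1/10}$, $\hat u=u/|u|$, $\ell=\langle\hat u,N\rangle$ and $y_t=v+tu$, so that $|y_t|\le\sqrt h$. Let $\varphi$ be a test with values in $[0,1]$, and let $P(t)=\mathbb E\varphi(Y_t)$. By (6) and Proposition D.2, for almost every $t$,
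$$P'(t)=\mu\big(\mathbb E[\varphi(Y_t)\xi_0\ell]+O(\kappa)\big).$$

We first remove the factor $\xi_0=1+\sigma X_0$. Let $G(x)=\mathbb E[\varphi(N+y_t/\sigma+xy_t)\,\ell]$. For smooth $\varphi$ with $|\varphi|\le1$, the score identity gives
$$|G'(x)|\le\mathbb E\,|\ell\rho_{y_t}-\langle\hat u,y_t\rangle|\le C\sqrt h .$$
The resulting Lipschitz bound is a bound on the total variation of a signed measure, so it extends to Borel tests. Hence
$$\mathbb E[\varphi(Y_t)(\xi_0-1)\ell]=\sigma\,\mathbb E[X_0(G(X_0)-G(0))]=O(\sqrt h).$$
Let $W_t=\ell+X_0\langle\hat u,y_t\rangle$, which is $\langle\hat u,Y_t\rangle$ minus its mean. Since $\mathbb E|W_t-\ell|\le\sqrt h$,
$$P'(t)=\mu\big(\mathbb E[\varphi(Y_t)W_t]+O(\kappa)\big).$$

The mean central limit theorem [16] bounds the Wasserstein-1 distance from $\ell=\sum_jw_jX_j$ to the standard normal by $\sum_j|w_j|^3\mathbb E|X_j|^3$. This is $O(\sqrt h)$, because $|w_j|\le\sqrt{h_j}$ and $\sum_jw_j^2\sqrt{h_j}\le\bar h^{1/2}$. The same order of bound then holds for $W_t$.

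Given $P(t)$, the quantity $\mathbb E[\varphi(Y_t)W_t]$ is at most the integral of the quantile function of $W_t$ over $[1-P(t),1]$. Equality holds for tests of the form $\mathbf 1\{\langle\hat u,\cdot\rangle>c\}$. Writing $\mathcal I=\Phi'\circ\Phi^{-1}$, we conclude that
$$P'\le\mu(\mathcal I(P)+C\kappa)\ \text{ for all tests},\qquad P'\ge\mu(\mathcal I(P)-C\kappa)\ \text{ for threshold tests}.$$

The Gaussian curve $P_*(t)=\Phi(\Phi^{-1}(a)+t\mu)$ solves $P_*'=\mu\mathcal I(P_*)$. The function $\mathcal I$ is concave, symmetric about $1/2$, and zero at $0$. For any $\lambda\ge0$ it follows that
$$|\mathcal I(x)-\mathcal I(x')|\le\mathcal I(|x-x'|)\le\lambda|x-x'|+\Phi'(\lambda).$$
The last step uses $Z\le\lambda+(Z-\lambda)_+$ and $\mathbb E(Z-\lambda)_+\le\Phi'(\lambda)$ for a standard normal $Z$.

Take $\lambda=\sqrt{2\ln(1/\kappa)}$, so that $\Phi'(\lambda)\le\kappa$. Let $P(0)=a$; threshold tests of every size exist because $W_0$ has a density. Grönwall's inequality bounds $(P(1)-P_*(1))_+$ for all tests, and $(P_*(1)-P(1))_+$ for threshold tests, by
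$$C\mu\kappa e^{\lambda\mu}\le C'\mu\kappa^{10/11}=C'\mu h^{1/11}.\qquad□$$

## E Proof of Theorem 5.1

*Proof:* Put $p=\ln(1/\delta)$, $r=\lceil2p\rceil$ and
$$h=\frac{c}{p\,(1+\alpha^2/(\sigma\epsilon)^2)},$$
where $c\le1/6$ is chosen below. Then $(r+1)h\le1/2$.

We use the leverage-reducing reweighting of Cohen et al. [9], with a short proof. For $t\in[0,1]^n$ let $S(t)=\sum_jt_jv_jv_j^\top$. For $\lambda>0$, maximize $\sum_jt_j$ over the nonempty compact set on which
$$t_jv_j^\top(S(t)+\lambda I)^{-1}v_j\le h\quad\text{for all }j .$$
Increasing $t_j$ only relaxes the other constraints. So at a maximizer, constraint $j$ is tight whenever $t_j<1$. The left sides sum to at most $k$, so at most $k/h$ indices have $t_j<1$.

Let $\lambda\to0$ along a subsequence on which this exceptional set is fixed and $t$ converges. The limit satisfies $t_jv_jv_j^\top\preceq hS(t)$ for every $j$.

Take a target $i$ outside the exceptional set, and put $\theta_j=\sqrt{t_j}$ for $j\ne i$. Then $\Sigma_\theta=S(t)-v_iv_i^\top$. Removing any $r$ further terms leaves at least $S(t)/2\succeq\Sigma_\theta/2$, so the $(r,\frac12)$ rule holds. Also $v_iv_i^\top\preceq2h\Sigma_\theta$, so the rescaling has $\mu_\theta\le\alpha\sqrt{2h}/\sigma$.

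Apply Theorem 4.1 with $\eta=\gamma=1/2$. Its bound is at most $(C\sqrt{2c})^p$, which is at most $e^{-p}=\delta$ for a small enough $c=c(\Lambda)$. □

## F Proof of Theorem 5.2

*Proof:* We use the Hammersley–Chapman–Robbins argument, as in [19]. By Blackwell's theorem, a $\mu_i$-Gaussian private pair is a post-processing of the pair $N(0,1),N(\mu_i,1)$ [11]. Hence
$$\chi^2(\mathcal M(D_i)\,\|\,\mathcal M(D))\le e^{\mu_i^2}-1\le\mu_i^2e^{\mu_*^2}.$$
Unbiasedness and Cauchy–Schwarz give, for every $z$,
$$\alpha^2\langle z,v_i\rangle^2\le\mu_i^2e^{\mu_*^2}\,z^\top Vz .$$
The $v_i$ span $\mathbb R^k$, so $V$ is invertible and $\sigma^2v_i^\top V^{-1}v_i\le\ell_ie^{\mu_*^2}/(1-h)$. Since $\sum_i\ell_i=k$, summing gives
$$\operatorname{tr}(V^{-1}\sigma^2\Sigma_*)\le ke^{\mu_*^2}/(1-h).$$
Finally, apply $\operatorname{tr}(A)\operatorname{tr}(A^{-1})\ge k^2$ to the positive definite matrix $A=\sigma^{-2}\Sigma_*^{-1/2}V\Sigma_*^{-1/2}$. □
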